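# Time-Optimal Control of Many-Mode Flexible Structures: The Limiting Worst-Case Time-Displacement Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rigid body with a unit-bounded input covers a step $L$ in time $T_r=2\sqrt L$. Keppler showed that one undamped mode of unit frequency raises the squared minimum time by at most $2\pi^2$. We study how far such a guarantee extends to $N$ undamped modes with arbitrary frequencies $\omega_j\ge1$, all brought exactly to rest. For $L\ge1$ and $N\to\infty$, the worst-case minimum time $T$ is asymptotically the root of one explicit scalar equation. If also $T_r=o(N^2/\log N)$, then $T^2=T_r^2+(\kappa+o(1))N^2$, where $\kappa$ increases with $T_r/N$ from $7.027\ldots$ to $8$. Every sufficiently narrow cluster of modes at frequency $1$ attains this law. A second explicit asymptotic law covers $L\le1$. The two meet at $T\sim4\lambda N$, where $\lambda=0.6627\ldots$ is the Laplace limit. Finally, for fixed $N$ and $L\to\infty$, the worst-case delay $T-T_r$ is asymptotically at most $2\pi$, and no smaller constant serves all $N$.

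## 1. Introduction

The rest-to-rest problem for a double integrator with one undamped mode is solved exactly. Keppler [1] reduced it to a scalar inversion and proved the identity $T^2=T_r^2+2T_s^2$, with a synchronization time $T_s\le\pi$. Hegerfeldt [2] solved a closely related transport problem. Real structures have many modes, and repeated components make their frequencies nearly coincide. The conclusions of [1] ask whether a low-dimensional description survives with several modes.

For a given spectrum, the structure of the optimal control is known and the switching times are computed numerically [3,4]. The same is true of robust designs, which place multiple zeros at the modal frequencies [5,6]. Asymptotic theory is available for a fixed set of oscillators and large initial states [7]. For an arbitrary spectrum, the standard guarantee comes from convolving one input shaper per mode [8]:
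$$
T\le T_r+\pi S,\qquad S:=\sum_j 1/\omega_j. \tag{1}
$$
Here the delays add linearly, whereas in [1] the delay adds in quadrature. A scale $N^2/T$, identified up to constants, appears in Zhang's work on filters for sparse Fourier sums [9]. We know of no earlier determination of the sharp many-mode constants. This leaves the question: *what is the best time-displacement law that holds for every structure with $N$ modes?*

We answer it asymptotically, for undamped modes with $\omega_j\ge1$, by working in the complex frequency plane. The main contributions are:

1. We introduce the closure equation
$$
\int_0^{\pi/2}\frac{\sqrt{T^2\cos^2\phi+T_r^2\sin^2\phi+4S^2\sin^22\phi}-T}{\sin^2\phi}\,d\phi=0, \tag{2}
$$
with root $T=\Phi(T_r,S)<\sqrt{T_r^2+8S^2}$. For $L\ge1$, every structure can be moved in this time, up to an error of explicit order (Theorem 1).

2. We prove a matching lower bound for every sufficiently narrow cluster at frequency $1$ (Theorem 2). This gives the sharp Pythagorean law for $N\to\infty$, $L\ge1$ and $T_r=o(N^2/\log N)$ (Corollary 1).

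3. We determine the worst-case time for all $L\le1$, with relative error $O(\log N/N)$ (Theorem 3).

4. For fixed $N$ and $L\to\infty$, we show that the worst-case delay is asymptotically at most one period, $2\pi$. This is the best constant independent of $N$ (Theorem 4).

The potential behind (2) is a one-parameter deformation of the extremal function of Eremenko and Yuditskii [10]. They used that function to bound the density of zeros of entire functions, and their constant $1.5088\ldots$ is $1/\lambda$. The other tools are classical and are credited where they are used.

## 2. Problem Formulation

Let $\Omega=(\omega_1,\dots,\omega_N)$ be distinct frequencies with $\omega_j\ge1$, and consider
$$
\ddot x_0=u,\qquad \ddot x_j+\omega_j^2x_j=u\quad(1\le j\le N),\qquad |u|\le1. \tag{3}
$$
Other nonzero modal input gains only rescale the $x_j$.

**Problem 1.** Steer (3) on $[-T/2,T/2]$ from rest at $x_0=L>0$, $x_1=\dots=x_N=0$, to rest at the origin, in minimum time.

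Write $T_\Omega(L)$ for the minimum, and $T_N(L):=\sup_\Omega T_\Omega(L)$ for the *worst-case time*. Extend controls by zero and put $\hat u(z)=\int u(t)e^{-izt}dt$, with $z=x+iy$. Three elementary properties are used throughout.

- **(P1)** A control performs the maneuver if and only if $\hat u(0)=0$, $\hat u(\pm\omega_j)=0$ for all $j$, and $i\hat u'(0)=\int tu\,dt=L$.
- **(P2)** Taking the real part or the odd part of $u$ preserves the zero conditions and $\operatorname{Re}\int tu\,dt$. Scaling $u$ down achieves any smaller step.
- **(P3)** $T_r\le T_\Omega\le T_r+\pi S$. For the upper bound, convolve the rigid-body control with the measures that put mass $1/2$ at each of $\pm\pi/(2\omega_j)$.

We also allow repeated frequencies, meaning that $\hat u$ must vanish with the corresponding multiplicity. These are the robustness constraints of [5,6]. Allowing them does not change $T_N$. Indeed, approximate the list by distinct frequencies, take a weak-* limit of controls of duration $T_N$, and apply Hurwitz's theorem.

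The letter $C$ denotes absolute constants that may change from line to line.

## 3. Frequency-Plane Geometry

A control of duration $T$ satisfies $|\hat u(z)|\le Te^{T|y|/2}$, and each mode forces a pair of zeros. We construct a potential that measures how much these zeros reduce the growth of $\hat u$ near the origin.

### 3.1 The Closure Equation

Define
$$
\Psi(\xi):=\frac{\xi\exp\sqrt{1+\xi^2}}{1+\sqrt{1+\xi^2}},\qquad\text{so that}\qquad \frac{d\log\Psi}{d\log\xi}=\sqrt{1+\xi^2}\ge1. \tag{4}
$$
The root $\lambda=0.66274\ldots$ of $\Psi(\lambda)=1$ is the Laplace limit, familiar from Kepler's equation.

**Lemma 1.** *For $T_r\ge0$ and $S>0$, equation (2) has a unique positive root $\Phi(T_r,S)$. It increases in both arguments and is $1$-Lipschitz in $T_r$. Moreover,*
$$
\Phi(T_r,S)^2=T_r^2+\kappa(T_r/S)\,S^2, \tag{5}
$$
*where $\kappa$ is continuous and strictly increasing, $\kappa(0)=16\lambda^2=7.027\ldots$, and $\kappa(\infty)=8$.*

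**Proof.** *Existence and monotonicity.* Divide the left side of (2) by $T$. The quotient increases in $T_r$ and $S$. As a function of $T$, it decreases continuously and strictly from $+\infty$ to $\int_0^{\pi/2}(\cos\phi-1)\sin^{-2}\phi\,d\phi=-1$. So the root is unique and increasing.

The square root in (2) is the Euclidean norm of $(T\cos\phi,\,T_r\sin\phi,\,2S\sin2\phi)$. Adding $h>0$ to both $T$ and $T_r$ increases this norm by at most $h$, so the integral does not increase. Hence $\Phi(T_r+h,S)\le\Phi(T_r,S)+h$.

*The coefficient.* Put $T=2S\tau$, $T_r=2S\sigma$ and $k=\tau^2-\sigma^2$. Then (2) reads
$$
\int_0^{\pi/2}\frac{\sqrt{\tau^2+X}-\tau}{\sin^2\phi}\,d\phi=0,\qquad X=\sin^2\phi\,(4\cos^2\phi-k), \tag{6}
$$
and (5) holds with $\kappa=4k$. Regard $\tau$ and $k\le\tau^2$ as independent variables. The expression
$$
\tau\bigl(\sqrt{\tau^2+X}-\tau\bigr)=\frac{X}{1+\sqrt{1+X/\tau^2}}
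$$
decreases strictly in $k$. For $X\ne0$ of either sign, it increases strictly in $\tau$, with limit $X/2$. Also $\int_0^{\pi/2}(4\cos^2\phi-k)\,d\phi=\frac\pi2(2-k)$. Along the solution curve, $k$ therefore increases strictly, stays below $2$, and tends to $2$ as $\tau\to\infty$.

For $\sigma=0$, the integrand of (6) has the primitive
$$
2\operatorname{arsinh}\frac{2\sin\phi}{\tau}-\frac{\sqrt{\tau^2+4\sin^2\phi}}{\sin\phi}+\tau\cot\phi .
$$
The integral is thus $-2\log\Psi(\tau/2)$, and the root is $\tau=2\lambda$. In particular $k>0$ on the whole curve, so $\tau\to\infty$ as $\sigma\to\infty$. ∎

Write $\tau(\sigma)$ for the root of (6). Then
$$
\Phi(2S\sigma,S)=2S\tau(\sigma),\qquad \max\{1,\sigma\}\le\tau(\sigma)\le\sigma+\sqrt2. \tag{7}
$$

### 3.2 The Extremal Potential

**Lemma 2.** *Let $\sigma\ge0$ and $\tau=\tau(\sigma)$. There are a subharmonic function $U$ on $\mathbb C$ and a set $E=[-a,a]\cup\{x\in\mathbb R:|x|\ge b\}$, with $0\le a<1<b$, such that:*

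*(i) $U-\log|z^2-1|$ is continuous on $\mathbb C$ and harmonic off $E$. On $E$, we have $U=0$ and $|x^2-1|\ge2/(3\tau)$.*

*(ii) $U\le\tau|y|$ everywhere, and $U-\tau|y|\to0$ as $z\to\infty$.*

*(iii) For $|z|\le r\le1/2$, we have $U(z)\le(\sigma+10r/\tau)|y|$. If $\sigma>10r/\tau$, then also $U(z)\ge(\sigma-10r/\tau)|y|$.*

**Proof.** *Construction.* Let $k=\tau^2-\sigma^2\in(0,2)$. The polynomial
$$
\tau^2(1-z^2)^2+(4-k)(1-z^2)-4
$$
equals $\sigma^2$ at $z=0$ and $-4$ at $z=1$. It therefore factors as $\tau^2(z^2-a^2)(z^2-b^2)$ with $0\le a<1<b$. It is nonnegative on $E$, and negative at real $x$ with $|x^2-1|<2/(3\tau)$. This gives the last assertion of (i).

For $y>0$, using principal square roots, put
$$
q(z)=\tau\,\frac{\sqrt{z-a}\sqrt{z+a}\sqrt{z-b}\sqrt{z+b}}{z^2-1},\qquad U(z)=\operatorname{Im}\int_0^zq .
$$
Extend $U$ to the real axis by limits, and below it by $U(\bar z)=U(z)$. Then $U$ is even in $x$. In the upper half-plane, $U_y=\operatorname{Re}q$ and $U_x=\operatorname{Im}q$.

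The number $2\arg q(z)$ is a signed sum of the angles subtended at $z$ by the non-overlapping intervals $[-b,-1]$, $[-1,-a]$, $[a,1]$ and $[1,b]$. Hence $\operatorname{Re}q>0$. With $\theta=1/(1-z^2)$,
$$
q^2=\tau^2+\theta\bigl(4(1-\theta)-k\bigr)=\sigma^2+(1-\theta)(k+4\theta). \tag{8}
$$

*Items (i) and (ii).* Since $q-\tau=O(z^{-2})$, the integral $\int_0^z(q-\tau)$ has a limit at infinity. Evaluate it along $z=i\cot\phi$, where $\theta=\sin^2\phi$. By (8), the limit is $i$ times the integral in (6), which vanishes. Thus $U-\tau|y|\to0$.

The boundary values of $q$ are real on $E$, so $U$ is constant on each component of $E$. The constants are zero, by the values at $0$ and at infinity. On the gap $(a,b)$,
$$
q(x)=i\tau\,\frac{\sqrt{(x^2-a^2)(b^2-x^2)}}{x^2-1}.
$$
This is purely imaginary and has residue $i$ at $1$. So $U-\log|z-1|$ has zero normal derivative on the gap, and its even extension is harmonic there. The other gap is symmetric. This proves (i).

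The sign of $U_x$ shows that $U<0$ on the gaps. Hence $U\le0$ on $\mathbb R$, and the maximum principle gives $U\le\tau|y|$.

Near an interior point of $E$ in $\mathbb R$, we have $U\ge0$ because $\operatorname{Re}q>0$. So the sub-mean inequality holds at such points. The points $\pm a,\pm b$ are removable by continuity, and $U$ is subharmonic.

*Item (iii).* For $|z|\le1/2$, (8) gives $|q^2-\sigma^2|\le10|z|^2$. Since $\operatorname{Re}q\ge0$, we have $|q+\sigma|\ge\max\{\sigma,|q-\sigma|\}$. By (7),
$$
\tau|q-\sigma|\le(\sigma+\sqrt2)|q-\sigma|\le10|z|^2+\sqrt{20}\,|z|\le10|z|.
$$
Integrating $U_y$ from the real axis, where $U\le0$, gives the upper bound. If $\sigma>10r/\tau$, then $q$ has no zero on $[-r,r]$, so $a>r$. Then $U=0$ on $[-r,r]$, and the same integration gives the lower bound. ∎

For $\sigma=0$, $U$ is a multiple of the extremal function in [10].

### 3.3 Gaussian Localization

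Both main proofs isolate a neighborhood of the origin with a Gaussian. Given $\ell\ge\log2$, $\delta>0$ and $K\ge2$, set
$$
r=\tfrac12\min\{1,\sqrt{\ell/\delta}\},\qquad \beta=K\ell/r^2,\qquad \Delta=30r\delta+2\beta r. \tag{9}
$$
Then $\beta=4K\max\{\ell,\delta\}$ and $\Delta\le CK(\ell+\sqrt{\ell\delta})$. Let $g$ be the Gaussian probability density with $\hat g(z)=e^{-\beta z^2}$. It satisfies
$$
|\hat g(z)|=e^{-\beta|z|^2+2\beta y^2}\le e^{-\beta|z|^2+2\beta r|y|}\qquad(|y|\le r). \tag{10}
$$

## 4. Candidate Controls

### 4.1 Steps of Size at Least One

**Theorem 1.** *Let $L\ge1$, and let $\Omega$ be any finite list of frequencies $\omega_j\ge1$. Put $S=\sum_j1/\omega_j$, $\Lambda=S+T_r$, $\ell=\log\Lambda$ and $\delta=S^2/\Lambda$. Then*
$$
T_\Omega(L)\le\Phi(T_r,S)+C\bigl(\ell+\sqrt{\ell\delta}\bigr).
$$

We use Hörmander's theorem [11, Theorem 4.4.2] in the following form. Let $V\not\equiv-\infty$ be subharmonic on $\mathbb C$, and let $\int|f|^2e^{-2V}<\infty$. Then $\bar\partial H=f$ has a solution with
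$$
\int_{\mathbb C}|H|^2e^{-2V}(1+|z|^2)^{-2}\le\int_{\mathbb C}|f|^2e^{-2V}. \tag{11}
$$

**Proof of Theorem 1.** *The weight.* Use the parameters (9), with a large absolute constant $K$ chosen at the end. Put
$$
t_0=\sqrt{L+1},\qquad \sigma=(t_0+\Delta)/S,\qquad \tau=\tau(\sigma),\qquad V(z)=\sum_jU(z/\omega_j).
$$
The function $V$ is subharmonic and $V\le S\tau|y|$. By (7), $3S\tau\ge\Lambda$, that is, $S/\tau\le3\delta$. In particular $\sigma>10r/\tau$. Since $\omega_j\ge1$, Lemma 2(iii) gives
$$
V(z)\ge(S\sigma-30r\delta)|y|=(t_0+2\beta r)|y|\qquad(|z|\le r). \tag{12}
$$

*Inserting the zeros.* Let $u_0(t)=\operatorname{sgn}t$ on $[-t_0,t_0]$, and zero elsewhere. This is the rigid-body control for the step $L+1$. Put $G=\hat u_0\hat g$.

Choose a smooth $\chi$ with values in $[0,1]$, equal to $1$ for $|z|\le r/2$ and to $0$ for $|z|\ge r$, with $|\bar\partial\chi|\le C/r$. Put
$$
\varepsilon=t_0e^{-\beta r^2/4}=t_0\Lambda^{-K/4}.
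$$
By (10) and (12), $|G|e^{-V}\le2\varepsilon$ on the support of $\bar\partial\chi$. Solve $\bar\partial H=G\,\bar\partial\chi$ with the estimate (11), whose right side is at most $C\varepsilon^2$.

The function $F=\chi G-H$ is entire, and $F=-H$ for $|z|>r$. Near a frequency $\omega$ listed $m$ times, $e^{-2V}$ is comparable to $|z-\omega|^{-2m}$. Finiteness in (11) forces $F$ to vanish to order at least $m$ at $\omega$, and likewise at $-\omega$.

*Size of the correction.* Let $\rho=1/(1+S\tau)$. Then $(t_0+2\beta r)\rho\le1$, and so $\rho\le r/2$. On the disc $D(z,\rho)$, the estimate (11) and the bound $V\le S\tau|y|$ give
$$
\|H\|_{L^2(D(z,\rho))}\le C\varepsilon(1+|z|^2)e^{S\tau|y|}.
$$
By the mean value property, $F(z)=O\bigl((1+|z|^2)e^{S\tau|y|}\bigr)$.

On the strip $|y|\le\rho$, (10) gives $|(1-\chi)G|\le C\varepsilon$. Apply the mean value property and Cauchy's estimate to the entire function $F-G=-(1-\chi)G-H$. We obtain
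$$
|F(x)-G(x)|\le C\varepsilon\rho^{-1}(1+x^2)\quad(x\in\mathbb R),\qquad |F'(0)-G'(0)|\le C\varepsilon\rho^{-2}. \tag{13}
$$

*The control.* The function $M(z)=(\sin z/z)^4$ is the transform of an even probability density on $[-4,4]$. By the Paley–Wiener theorem, $FM=\hat v$ for a continuous function $v$ supported in $|t|\le S\tau+4$.

The inverse transform of $GM$ is an average of translates of $u_0$, so it is bounded by $1$. Also $iG'(0)=t_0^2$. Thus (13) yields
$$
\|v\|_\infty\le1+C\varepsilon\rho^{-1},\qquad \operatorname{Re}\int tv\,dt\ge t_0^2-C\varepsilon\rho^{-2}.
$$
Take the odd part of $\operatorname{Re}v$ and divide it by $1+C\varepsilon\rho^{-1}$. By (P1) and (P2), the result is an admissible rest-to-rest control. Since $t_0\le1/\rho$, its step is at least $L+1-C\varepsilon\rho^{-3}$.

We have $\ell,\delta\le\Lambda$, so (7) gives $1/\rho\le CK\Lambda$. Since $\Lambda\ge2$, a sufficiently large absolute $K$ gives
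$$
C\varepsilon\rho^{-3}\le CK^4\Lambda^{4-K/4}\le1 .
$$
The step $L$ is therefore achieved in time $2S\tau+8=\Phi(2t_0+2\Delta,S)+8$. The Lipschitz bound of Lemma 1 completes the proof. ∎

The bound depends on the spectrum only through $S$, and it increases with $S$. By weak-* compactness, it also holds for infinite spectra with $S<\infty$.

### 4.2 Small Steps

Below, $n=2N+2$ is the order of the system, and $J_n$ and $I_n$ are the Bessel and modified Bessel functions. The next construction uses the transform of a Kaiser–Bessel window [12].

**Lemma 3.** *For any $N$ frequencies $\omega_j\ge1$ and any $R>0$, the step $\pi I_n(R)/(I_n(R)+3)$ can be achieved in time $2R$.*

**Proof.** The function
$$
G(z)=\frac{J_n(R\sqrt{z^2-1})}{(z^2-1)^{N+1}}=\sum_{p\ge0}\frac{(R/2)^{n+2p}(1-z^2)^p}{p!\,(n+p)!}
$$
is entire of exponential type $R$. The series and the inequality $|J_n(s)|\le(s/2)^n/n!$ for $s\ge0$ show that $|G|\le G(0)=I_n(R)$ on $\mathbb R$.

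Put $F(z)=-izG(z)\prod_j(1-z^2/\omega_j^2)$. For real $x$, we have $|1-x^2/\omega_j^2|\le\max\{1,x^2-1\}$. Splitting the integral at $x^2=2$ gives
$$
\int_{\mathbb R}|F|\le2I_n(R)+2\int_R^\infty\frac{|J_n(s)|}{s}\,ds\le2I_n(R)+6.
$$
The last step uses the preceding bound on $J_n$ for $s\le1$, and Landau's bound $|J_n(s)|\le0.79\,s^{-1/3}$ [13] for $s\ge1$.

Thus $F$ is the transform of a real odd function supported in $[-R,R]$ and bounded by $(I_n(R)+3)/\pi$. Since $iF'(0)=I_n(R)$, the claim follows from (P1). ∎

## 5. The Asymptotic Solution

We now show that clustered modes admit essentially nothing faster than these constructions.

**Lemma 4.** *Let $\Omega$ consist of $N$ frequencies in $[1,\bar\omega]$. If the step $L$ is achieved in time $T$, and $\xi=\bar\omega T/(2n)$, then*
$$
\bar\omega^2L\le8n\sqrt{1+\xi^2}\;\Psi(\xi)^n. \tag{14}
$$
*Consequently, for $L\le1$,*
$$
T_\Omega(L)\ge\frac{2n}{\bar\omega}\,(10n)^{-1/n}\,\Psi^{-1}(L^{1/n}). \tag{15}
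$$

**Proof.** Replace $u(t)$ by $u(t/\bar\omega)$. The frequencies now lie in $(0,1]$, the step is $\bar\omega^2L$, and the half-duration is $R=n\xi$. Put $s=1/\xi$, $b=\sqrt{1+s^2}$ and $s_j=\sqrt{b^2-\omega_j^2}\ge s$, using the rescaled frequencies.

On the plane slit along $\{x\in\mathbb R:|x|\ge b\}$, let $\zeta=\sqrt{b^2-z^2}$ be the branch with positive real part. The function
$$
\frac{\hat u(z)}{z}\,e^{-R\zeta}\prod_j\frac{\zeta+s_j}{\zeta-s_j}
$$
is holomorphic there by (P1). It tends to zero at infinity, since $\operatorname{Re}\zeta\ge|y|$. On the slits $\zeta$ is imaginary, so the boundary modulus is at most $2R/b$. The maximum principle at $z=0$ gives
$$
\bar\omega^2L\le\frac{2R}{b}e^{Rb}\prod_j\frac{b-s_j}{b+s_j}\le\frac{2R}{b}e^{Rb}(b+s)^{-2N}\le8Rb\,e^{Rb}(b+s)^{-n}.
$$
This is (14).

For (15), let $\xi_0=\Psi^{-1}(L^{1/n})\le\lambda$. If $\xi\le\xi_0$, then (14) and (4) give $L\le10nL(\xi/\xi_0)^n$. So in every case $\xi\ge(10n)^{-1/n}\xi_0$. ∎

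**Theorem 2.** *Let $L\ge1$ and $0\le\eta\le1$, and let $\Omega$ be any list of $N$ frequencies in $[1,1+\eta]$. Put $\Lambda=N+T_r$, $\ell=\log\Lambda+\eta\Lambda$ and $\delta=N^2/\Lambda$. Then*
$$
T_\Omega(L)\ge\Phi(T_r,N)-C\bigl(\ell+\sqrt{\ell\delta}\bigr).
$$

**Proof.** *Reductions.* We may assume $T_\Omega\le\Phi(T_r,N)$. Applying (15) to the step $1$ gives $T_\Omega\ge4\lambda N-C\ell$. Hence $T:=\max\{T_\Omega,4\lambda N\}$ satisfies
$$
T\le T_\Omega+C\ell,\qquad T_r\le T\le3\Lambda .
$$
By Lemma 1, $T=2N\tau$ with $\tau=\tau(\sigma)$ for some $\sigma\ge0$. As before, $3N\tau\ge\Lambda$, so $N/\tau\le3\delta$.

If $\eta\tau>1/9$, then $\ell\ge\eta T/3\ge2N/27$. The theorem then follows from $T_\Omega\ge T_r\ge\Phi(T_r,N)-3N$. So assume $\eta\tau\le1/9$, and let $u$ perform the maneuver in time $T$.

*The potential bounds every control.* The function
$$
F(z)=\hat u(z)\prod_j\frac{z^2-1}{z^2-\omega_j^2}
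$$
is entire and vanishes to order at least $N$ at $\pm1$. By Lemma 2(i), $\log|F|-NU$ is subharmonic off $E$. By Lemma 2(ii), its upper limit at infinity is at most $\log T$.

Since $\omega_j^2-1\le3\eta$, on $E$ we have
$$
\Bigl|\frac{x^2-\omega_j^2}{x^2-1}\Bigr|\ge1-\tfrac92\eta\tau\ge e^{-9\eta\tau}.
$$
The maximum principle therefore gives $|F|\le Te^{9N\eta\tau+NU}$ everywhere. For $|z|\le1/2$, also $|\hat u|\le(1+4\eta)^N|F|$. Thus, for an absolute constant $C_0>0$,
$$
|\hat u(z)|\le e^{C_0\ell+NU(z)}\quad(|z|\le\tfrac12),\qquad |\hat u(x)|\le T\le e^{C_0\ell}\quad(x\in\mathbb R). \tag{16}
$$

*The smoothed control is nearly confined to a shorter interval.* Use (9) with $K=C_0+4$, and put $t_1=N\sigma+\Delta$. For $t\ge t_1$, write
$$
(u*g)(t)=\frac1{2\pi}\int_{\mathbb R}\hat u(z)\hat g(z)e^{izt}\,dz,
$$
and replace the segment $[-r,r]$ by the upper semicircle $|z|=r$. By (16), (10) and Lemma 2(iii), the integrand on the semicircle has modulus at most
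$$
\exp\bigl(C_0\ell-\beta r^2+(N\sigma+30r\delta+2\beta r-t)y\bigr)\le e^{-4\ell}.
$$
The two real rays contribute at most $e^{-4\ell}/(\beta r)$ to the integral. For $t\le-t_1$, use the lower semicircle. We obtain
$$
|(u*g)(t)|\le\Lambda^{-4}\qquad(|t|\ge t_1). \tag{17}
$$

*The step.* Since $g$ is an even probability density, $L=\int t\,(u*g)\,dt$ and $|u*g|\le1$. The region $|t|\le t_1$ contributes at most $t_1^2$. By (17), the region $t_1<|t|\le\Lambda^2$ contributes at most $1$. Finally, $T\le3\Lambda$ and $\beta\le C\Lambda$ give $\int|t|^3|u*g|\,dt\le C\Lambda^4$. So the region $|t|>\Lambda^2$ contributes at most $C$.

Hence $L\le t_1^2+C$, and $T_r\le2N\sigma+2\Delta+C$. By Lemma 1 and (7),
$$
\Phi(T_r,N)\le T+2\Delta+C\le T_\Omega+C\bigl(\ell+\sqrt{\ell\delta}\bigr).\qquad∎
$$

## 6. The Flexibility Penalty

### 6.1 The Pythagorean Law

**Corollary 1.** *For all $N\ge1$ and $L\ge1$, with $\Lambda=N+T_r$,*
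$$
\bigl|T_N(L)-\Phi(T_r,N)\bigr|\le C\Bigl(\log\Lambda+N\sqrt{\log\Lambda/\Lambda}\Bigr). \tag{18}
$$
*If $N\to\infty$ with $L\ge1$ and $T_r=o(N^2/\log N)$, then*
$$
T_N(L)^2=T_r^2+\bigl(\kappa(T_r/N)+o(1)\bigr)N^2. \tag{19}
$$
*Under the same conditions, (19) also holds for $T_\Omega(L)$ whenever all $N$ frequencies lie in $[1,1+\eta]$ with $\eta=o(N^2/\Lambda^2)$.*

**Proof.** Theorem 1 with $S\le N$ and Theorem 2 with $\eta=0$ give (18). Under the further assumptions, $\ell=o(\delta)$ in Theorem 2. Both error terms are then $o(N^2/\Lambda)$. Since $\Phi(T_r,N)\le3\Lambda$, squaring and using (5) gives (19). ∎

In the notation $T^2=T_r^2+2T_s^2$ of [1], the worst-case synchronization time per mode rises from $2\sqrt2\lambda=1.874\ldots$ to $2$ over this range. When $T_r=O(N)$, any cluster at frequency $1$ whose width tends to zero is asymptotically extremal.

### 6.2 Small Maneuvers

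**Theorem 3.** *As $N\to\infty$, uniformly for $0<L\le1$,*
$$
T_N(L)=4(N+1)\,\Psi^{-1}\bigl(L^{1/(2N+2)}\bigr)\Bigl(1+O\Bigl(\frac{\log N}{N}\Bigr)\Bigr).
$$

**Proof.** The lower bound is (15) with $\bar\omega=1$.

For the upper bound, we use the large-order expansion [14, §10.41], which holds uniformly for $\xi>0$:
$$
I_n(n\xi)=(1+o(1))\,(2\pi n)^{-1/2}(1+\xi^2)^{-1/4}\,\Psi(\xi)^n .
$$
Take $\xi=n^{1/n}\Psi^{-1}(L^{1/n})$, which is at most $1$. By (4), $\Psi(\xi)^n\ge nL$. So $I_n(n\xi)\ge2L$ for large $n$. Lemma 3 then achieves a step of at least $2\pi L/(2L+3)\ge L$ in time $2n\xi$. ∎

The two laws meet at a threshold. Fix a time budget $cN$ and let $N$ grow. If $c<4\lambda=2.6509\ldots$, then (14) limits the worst structure to the exponentially small step $\Psi(c/4)^{2N+o(N)}$. If $c>4\lambda$, then Theorem 1 moves every structure by a step of order $N^2$.

### 6.3 Large Maneuvers

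For one mode, $T-T_r\to0$ as $L\to\infty$ [1]. With many modes, a worst-case delay of nearly one period persists.

**Theorem 4.** *For every fixed $N$,*
$$
\limsup_{L\to\infty}\,\bigl(T_N(L)-T_r\bigr)\le2\pi .
$$
*Conversely, for all $N\ge2$ and $L\ge1$,*
$$
T_N(L)-T_r\ge2\pi\bigl(1-\sqrt{8/N}\bigr)-12\pi^2/T_r. \tag{20}
$$

The upper bound is a local form of the one-sided Bohr inequality [15]. It uses two classical facts.

- *Turán's lemma* [16]. If $P$ is a linear combination of $m$ exponentials with real frequencies, and $I\subset J$ are intervals, then $\max_J|P|\le(C|J|/|I|)^{m-1}\max_I|P|$.
- *Beurling's kernel* [17]. There is a function $w:\mathbb R\to[0,1]$ of bounded variation with $\int w=\pi$ and $\hat w(x)=1/(ix)$ for $|x|\ge1$. It is $w(s)=\frac12(B-\operatorname{sgn})(-s/2\pi)$, where $B$ is Beurling's majorant of the sign function.

**Proof of Theorem 4.** *Lower bound.* Let $m=\lfloor N/2\rfloor$ and $R=T_N/2$. Let $\mathcal F\ge0$ be the Fejér kernel of degree $m$, normalized to have mean $1$. The function $Z(\theta)=\int_0^\theta(1-\mathcal F)$ is odd and $2\pi$-periodic, with $|Z|\le\pi$ and $|\int_0^\theta Z|\le\pi^2$.

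On $(0,\pi]$, we have $\mathcal F(\theta)\le\pi^2/((m+1)\theta^2)$. Evaluating $Z$ at $-\pi/\sqrt{m+1}$ therefore gives
$$
Z^*:=\max Z\ge\pi\bigl(1-2/\sqrt{m+1}\bigr)\ge\pi\bigl(1-\sqrt{8/N}\bigr).
$$
Choose $\omega\in[1,1+2\pi/R]$ with $Z(\omega R)=Z^*$. Take a spectrum that lists each of $\omega,2\omega,\dots,m\omega$ twice. An odd control for this spectrum satisfies $\int_0^Rtu\cos(j\omega t)\,dt=0$ for $1\le j\le m$. Integration by parts then gives
$$
\frac L2=\int_0^Rtu\,\mathcal F(\omega t)\,dt\le\int_0^Rt\,\mathcal F(\omega t)\,dt\le\frac{R^2}2-\frac{RZ^*}{\omega}+\pi^2 .
$$
Hence $R-\sqrt L\ge(R^2-L)/(2R)\ge Z^*-3\pi^2/R$. Since $2R\ge T_r$, this proves (20).

*Upper bound: duality.* It suffices to treat distinct frequencies. Let $\mathcal X$ be the real span of the functions $\cos\omega_jt$ and $\sin\omega_jt$. By (P1), (P2) and $L^1$–$L^\infty$ duality, the largest step achievable in time $2R$ is the minimum, over even $P\in\mathcal X$, of
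$$
2\int_0^R|t-P'(t)|\,dt=R^2-2\bigl(P(R)-P(0)\bigr)+4Q. \tag{21}
$$
Here $Q=\int_0^R\varrho$ and $\varrho(t)=\max\{P'(t)-t,0\}$.

Below, $C_N$ depends only on $N$. Fix a small $\varepsilon>0$, and take $R$ large in terms of $N$ and $\varepsilon$ only. Put $h=\sqrt R$ and $\|P\|=\max_{[R/3,2R/3]}|P|$. Turán's lemma gives
$$
|P(t)|\le C_N(1+|t|/R)^{2N-1}\|P\|\qquad(t\in\mathbb R,\ P\in\mathcal X). \tag{22}
$$

*Interior points.* Let $t\in[h,R-h]$, and put
$$
\psi(s)=\Bigl(\frac{\sin(\varepsilon s/2N)}{\varepsilon s/2N}\Bigr)^{2N},\qquad f(s)=P(t+s)\psi(s).
$$
Then $0\le\psi\le1$, $|\psi'|\le\varepsilon$, and $\hat\psi$ is supported in $[-\varepsilon,\varepsilon]$. So $\hat f$ vanishes on $(-\gamma,\gamma)$, where $\gamma=1-\varepsilon$. Consequently
$$
\pm P(t)=\pm f(0)=\int w(\mp\gamma s)f'(s)\,ds .
$$
For $|s|\le h$, we have $f'(s)\le t+h+\varrho(t+s)+C_N\varepsilon\|P\|$.

By (22), $\|f\|_\infty\le C_N\|P\|$ once $R\ge2N/\varepsilon$. Since $w$ is integrable and of bounded variation, integration by parts shows that $|s|>h$ contributes at most $\varepsilon\|P\|$ for large $R$. Thus
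$$
|P(t)|\le\frac{\pi(t+h)}{1-\varepsilon}+\int_{t-h}^{t+h}\varrho+C_N\varepsilon\|P\|. \tag{23}
$$
For small $\varepsilon$, maximizing over $[R/3,2R/3]$ gives $\|P\|\le C(R+Q)$.

*Endpoints.* By (22), the evaluations at points of $[0,R]$ lie in a ball of radius $C_N$ in the dual of $\mathcal X$, which has dimension $2N$. A volume argument gives an integer $p=p(N,\varepsilon)$ such that two of the evaluations at $0,h,\dots,ph$ differ in norm by at most $\varepsilon$. Let $h'\in[h,ph]$ be the distance between the two points.

The space $\mathcal X$ is translation invariant. By (22), translations by at most $R$ have norm at most $C_N$. Hence
$$
|P(t+h')-P(t)|\le C_N\varepsilon\|P\|\qquad(0\le t\le R).
$$
Use this at $t=0$ and $t=R-h'$, and then apply (23) at $h'$ and at $R-h'$. The two windows of integration are disjoint for large $R$. For small $\varepsilon$, it follows that
$$
P(R)-P(0)\le\frac{\pi(R+2h)}{1-\varepsilon}+Q+C_N\varepsilon(R+Q)\le(\pi+C_N\varepsilon)R+2Q .
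$$
By (21), every spectrum admits the step $R^2-2\alpha R$ in time $2R$, where $\alpha=\pi+C_N\varepsilon$. So $T_N(L)\le2\alpha+2\sqrt{L+\alpha^2}$ for large $L$. Let $L\to\infty$, and then $\varepsilon\to0$. ∎

By (20), the ratio $(T_N^2-T_r^2)/N^2$ diverges when $N\to\infty$ and $T_r/N^2\to\infty$. The range of validity of (19) is therefore optimal up to a logarithmic factor.

## 7. Design Guidelines

*Cycle count.* Let $\nu=T_r/(4\pi)$, as in [1]. For one mode, $\nu\ge1$ keeps the overhead $T/T_r-1$ within $3.01\%$. For large $N$, (18) and (5) show that $\nu\ge0.92N$ secures this overhead for every spectrum. They also show that some spectrum exceeds it whenever $1\le\nu\le0.85N$. The shaper bound (1) certifies the same overhead only from $\nu\approx8.3N$.

*Frequency robustness.* The list $(1,\dots,1)$ describes the one-mode plant of [1] with $N-1$ derivative constraints at its nominal frequency. Theorems 1 and 2 both apply to it, so (18) also holds for this robust minimum time. Repeated shaping costs a delay of $\pi N$. For $N\ll T_r\ll N^2/\log N$, the optimal delay is only $(4+o(1))N^2/T_r$.

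These statements are asymptotic. The absolute constants have not been evaluated, so we claim no numerical improvement over (1) for a small number of modes.

## 8. Conclusions

In the limit of many undamped modes, the worst-case minimum time is again given by a scalar inversion: of the closure (2) for $L\ge1$, and of $\Psi$ for $L\le1$. A single potential both constructs controls for arbitrary spectra and bounds every control for clustered ones. For $L\ge1$ and $T_r=o(N^2/\log N)$, the quadrature form of the one-mode law survives, with the sharp coefficient $\kappa$. For fixed $N$ and very long maneuvers, the delay is asymptotically at most one period.

We have not determined the sharp constant in the delay between these last two ranges. Exact synthesis for a given finite spectrum, damping, and terminal tolerances are also outside the scope of this paper.
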